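# Dual control of unknown quasi-LPV systems with hidden finite-valued scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regulation of a quasi-Linear Parameter Varying (qLPV) plant with $n_x$ states, $n_u$ unconstrained inputs and $n_p$ unknown vertices. The scheduling variable is unmeasured and may depend arbitrarily on the state and input. It takes values in a known set of $J$ points, as under hard switching or a quantized softmax. We assume that some robust controller, designed with knowledge of the vertices, attains a given stability bound.

We construct one deterministic dual controller that makes every such plant exponentially input-to-state stable, with no dwell-time or excitation assumption. For fixed norm and stability bounds, the logarithm of its gain is $O(n_p(n_x+n_u)\ln 2J)$ under state feedback, and polynomial in the dimensions and $\ln J$ under output feedback. For hard switching with $n_x\le n_u$ and $2\le n_p<e^{n_u/15}$, the first exponent is optimal among deterministic controllers up to the logarithm. Finiteness cannot be dropped: with the exact softmax of an unknown smooth function, $2n_u$ vertices force a gain doubly exponential in $n_u$ on every deterministic controller. Computational efficiency is not claimed.

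## 1 Introduction

A qLPV model with scheduling in the simplex is attractive because a controller that is robust for its vertices works for every scheduling function. Mulagaleti and Bemporad [1] use this property in a dual Model Predictive Control scheme, whose estimator is confined to robustly controllable models and whose input is perturbed for exploration. Their guarantees concern the estimated model, and they leave convergence of the estimator open. This raises a basic question. If the plant itself has robustly stabilizable vertices, can a dual controller stabilize it without learning the scheduling function, and how large must the transient be?

Stability alone can be obtained by trying candidate controllers in turn [2, 3]. There are exponentially many candidates and each trial may amplify the state, so the resulting bound is doubly exponential in the dimension. For linear time-invariant plants with measured state, a singly exponential cost is achievable and necessary [4]. Recent supervisory schemes test several candidates at once, also for time-invariant plants [5]. The general framework of [6] gives strong mistake bounds when the parameters consistent with the data form a convex set, and packing-number bounds otherwise. Hidden scheduling makes this set nonconvex.

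For unknown switched or time-varying plants, existing online schemes restrict the dwell time [7, 8] or the total parameter variation [9]. Arbitrary hidden switching is treated in [10], using sampled offline data and probabilistic guarantees. We know of no singly exponential bound for online stabilization when the mode is hidden, changes at every step and reacts to the input.

**Contribution.** We prove such a bound for every known finite scheduling alphabet, under both state and output feedback (Theorem 1). The main step is a control law that either contracts the measured signals or falsifies a fixed fraction of a bank of models (Proposition 3). This fraction does not depend on the dimensions, the alphabet or the size of the bank. Theorem 2 gives lower bounds for deterministic controllers. Hard switching and softmax mixing have the same convex robust invariant sets, yet their costs of adaptation can differ by a full exponential.

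Several ingredients have precedents. Generic inputs are used to distinguish modes in [11]. Dividing the state among controllers is the idea of interpolation-based control [12]; see also [13] for counterfactual trajectories in online control. We use weighted majority [14], the splitting of hypotheses over unobserved labels [15], a standard determinant argument [16], a norm estimator [17] and zooming [18]. The new step is to superpose the controllers of different models along a scheduling sequence that is never identified.

**Notation.** The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. We write $\Delta_n$ for the probability simplex and $\otimes$ for the Kronecker product, and set $D:=n_p(n_x+n_u)$.

## 2 Problem Setup

The plant is

$$x_{t+1}=A(p_t)x_t+B(p_t)u_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$

where $(A(p),B(p)):=\sum_{i=1}^{n_p}p_i(A_i,B_i)$, $\|C\|\le1$ and $y_t\in\mathbb R^{n_y}$ with $n_y\le n_x$. We collect the vertices in $\theta=[A_1\ B_1\ \cdots\ A_{n_p}\ B_{n_p}]\in\mathbb R^{n_x\times D}$. The scheduling variable belongs to a set $\mathcal P\subseteq\Delta_{n_p}$.

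Fix $\Gamma\ge2$ and $\lambda\in[1/2,1)$. We measure the exogenous signals by

$$\omega_0:=\|x_0\|+\|v_0\|,\qquad \omega_{t+1}:=\lambda\omega_t+\|w_t\|+\|v_{t+1}\|.\tag{2}$$

Let $\Theta$ be the set of $\theta$ with $\max_i\|[A_i\ B_i]\|\le\Gamma$ for which some causal, possibly nonlinear, controller $u_t=\pi_t^\theta(y_0,\dots,y_t)$ achieves

$$\max\{\|x_t\|,\|u_t\|\}\le\Gamma\omega_t\tag{3}$$

for all $t,x_0,w,v$ and all sequences in $\mathcal P$. We fix one such controller for each $\theta\in\Theta$.

The setting is as follows:

- (a) The dimensions, $C$, $\mathcal P$, $\Gamma$ and $\lambda$ are known.
- (b) The true parameter $\theta^*\in\Theta$ is unknown.
- (c) Only $y$ is measured, and no bound on $x_0,w,v$ is known.
- (d) The sequence $p_t\in\mathcal P$ is arbitrary.

Our guarantees hold for each sequence, so they cover $p_t=p(x_t,u_t)$ for any function $p$ with values in $\mathcal P$. Until Section 5, $J:=|\mathcal P|$ is finite.

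**Remark 1.** Suppose that $C=\mathbf I$ and that the vertices admit a robustly $\lambda$-contractive polytope with the origin in its interior [19]. Under the homogeneous vertex control law, its gauge $V$ satisfies $V(x_{t+1})\le\lambda V(x_t+v_t)+V(w_t-A(p_t)v_t)$. Hence (3) holds for a suitable $\Gamma$.

Let $H$ be the least positive integer with $H\lambda^{H-1}\le1/(64\Gamma^3)$, and define

$$\delta:=\frac1{64\Gamma^2H},\qquad \varepsilon:=\frac{\delta}{200\Gamma^4H},\qquad R:=4\Gamma,$$

$$\Lambda:=16\Gamma^3H,\qquad L:=\log_2(2\Lambda^2),\qquad \rho:=2^{-1/(2H)}.$$

Then $\lambda^H\le1/4$ and $\lambda\le\rho<1$. The letter $c$ denotes constants bounded by a fixed polynomial in $\Gamma$ and $1/(1-\lambda)$.

Let $\Omega_t\ge\omega_t$ be defined by (2) with $\rho$ in place of $\lambda$. We seek a single controller that achieves the input-to-state stability (ISS) estimate

$$\max\{\|x_t\|,\|u_t\|\}\le G\,\Omega_t\tag{4}$$

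for all $\theta^*\in\Theta$, with a small gain $G$.

## 3 Modelling

We first bound the unmeasured state by measured signals. Let $m_0:=0$ and $m_{t+1}:=\lambda m_t+\|u_t\|+\|y_t\|$.

**Proposition 1.** *For $\theta\in\Theta$ and arbitrary inputs, every trajectory of (1) satisfies $\|x_t\|\le\Gamma\omega_t+\Gamma^2m_t$.*

*Proof.* By (3), $\pi^\theta$ returns zero on zero measurements. Hence $x_0,\dots,x_t$ is also a closed-loop trajectory under $\pi^\theta$, with disturbances $w_j+B(p_j)u_j$ and noises $v_j-y_j$ for $j<t$, and no noise at time $t$. Applying (3) gives the claim. ∎

The controller operates in *windows* of at most $H$ steps. Until Section 4.3 we consider one window, with local time $t=0,\dots,H-1$. After reading $y_t$, a window rule may *abort*, which means that it applies $u_t=0$ and ends the window. The rule is *admissible* if, for every output sequence, each step at which it does not abort satisfies

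$$\max\{\|u_t\|,\|y_t\|\}\le\Gamma\lambda^t+\delta.\tag{5}$$

We model the plant by a finite bank of *candidates*, with a probability distribution $\mu$. A candidate $h$ consists of a parameter in $\Theta$, its controller $\pi^h$, and at most $Q$ *branches*. A branch is an initial state $\hat x$ with $\|\hat x\|\le1$, together with a sequence in $\mathcal P^H$.

Consider a vector $\zeta\in\mathbb R^{1+n_uH}$ formed by a scalar $\zeta_*$ and $H$ input blocks. For a given branch, let $X_t\zeta$ be the noise-free state at time $t$ obtained from $\zeta_*\hat x$ under these inputs, and let $Y_t:=CX_t$. Both maps are linear and ignore the blocks with index $t$ or larger.

The applied inputs are recorded in $\zeta_t:=(1,u_0,\dots,u_{t-1},0,\dots,0)$. A branch *fits* at time $t$ if $\|Y_j\zeta_t-y_j\|\le\eta$ for all $j\le t$, where

$$\eta=\eta(Q):=\frac{\varepsilon}{4R}\Big(\frac{\alpha}{2R}\Big)^H,\qquad \alpha:=\frac{\varepsilon^2}{4n_un_yH^2Q^2}.\tag{6}$$

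A candidate is *falsified* once none of its branches fits. It is important that $\eta$ does not depend on the number of candidates.

## 4 Dual control

Our rule aborts exactly when the falsified candidates have mass greater than $\varepsilon$. Otherwise it applies $u_t=\bar u_t+\xi_t$, where $\bar u_t$ is a nominal input and $\|\xi_t\|\le\varepsilon$. A similar split is used in [1].

### 4.1 Active exploration

The perturbation ensures that branches which agree on the applied input also agree on inputs that were not applied.

**Proposition 2.** *For any causal choice of nominal inputs, one can causally choose the perturbations $\xi_t$ and sets $S_0\supseteq S_1\supseteq\cdots$ of unfalsified candidates such that, at every non-aborting step $t$:*

1. *$\mu(S_t)\ge1-2\varepsilon$.*
2. *If $\|u_i\|\le R$ for all $i<t$, then any two fitting branches of candidates in $S_t$ satisfy $\|Y_j-Y_j'\|\le\varepsilon/R$ for all $j\le t$.*

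*Proof.* For candidates $h,g$, let $\mathcal L(h,g)$ contain the rows of $Y_j-Y'_j$ for all $j<H$ and all branches of $h$ and $g$, respectively. It has at most $n_yHQ^2$ elements. We partition each as $\ell=(\ell_*,\ell_0,\dots,\ell_{H-1})$. Say that an input $u$ *confuses* $(h,g)$ at time $t$ if

$$|\ell\zeta_t+\ell_tu|<\alpha\|\ell_t\|_1\quad\text{for some }\ell\in\mathcal L(h,g).$$

Let $u$ be uniform on the cube $\|u-\bar u_t\|\le\varepsilon$. For one row with $\ell_t\neq0$, condition on all coordinates except one with the largest coefficient in absolute value. This shows that the inequality has probability at most $\alpha n_u/\varepsilon$. For $\ell_t=0$ it never holds. Each pair is therefore confused with probability at most $\varepsilon/(4H)$. By averaging, some point of the cube confuses pairs of total $(\mu\times\mu)$-mass at most $\varepsilon/(4H)$. We take this point as $u_t$.

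Call $h$ *retired* at time $t$ if the candidates confused with it before time $t$ have mass greater than $1/4$. By Markov's inequality, the retired candidates have mass at most $\varepsilon$. Let $S_t$ contain those that are neither retired nor falsified. This proves the first claim.

Suppose that $(h,g)$ has not been confused before time $t$. Let $\ell$ be a row of $Y_j-Y_j'$, $j\le t$, for fitting branches of $h$ and $g$. Define

$$q_i:=|\ell\zeta_i|+\sum_{k\ge i}\|\ell_k\|_1 .$$

Then $q_0=\|\ell\|_1$ and $q_t\le2\eta$. For $i<t$ we have $\|\ell_i\|_1\le|\ell\zeta_{i+1}|/\alpha$ and $|\ell\zeta_i|\le|\ell\zeta_{i+1}|+R\|\ell_i\|_1$. Hence $q_i\le(2R/\alpha)q_{i+1}$, and (6) gives $\|\ell\|_1\le\varepsilon/(2R)$.

Finally, let $h,h'\in S_t$. Since $\varepsilon+1/4+1/4<1$, some unfalsified $g$ has been confused with neither. Comparing both branches with one fitting branch of $g$ proves the second claim. ∎

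### 4.2 Superposition of controllers

Each $h\in S_t$ controls its own virtual trajectory, represented by a vector $\zeta_t^h$ with $\zeta_0^h:=\zeta_0$. Let $\mu_t$ be $\mu$ conditioned on $S_t$. At time $t$, select any fitting branch of $h$, denote its output map by $Y_t^h$, and compute

$$y_t^h:=Y^h_t\zeta_t^h,\qquad u_t^h:=\pi_t^h(y_0^h,\dots,y_t^h),\qquad \bar u_t:=\sum_{h\in S_t}\mu_t(h)u_t^h.\tag{7}$$

The selected branch may change from step to step.

Let $\tilde\zeta_t^h$ be $\zeta_t^h$ with $u_t^h+\xi_t$ placed in block $t$. If the rule does not abort at time $t+1$, update

$$e_t:=\sum_{g\in S_t}\big(\mu_t(g)-\mu_{t+1}(g)\big)\tilde\zeta_t^g,\qquad \zeta_{t+1}^h:=\tilde\zeta_t^h+e_t.\tag{8}$$

The correction $e_t$ passes the share of the discarded candidates to the remaining ones. By induction,

$$\zeta_t=\sum_{h\in S_t}\mu_t(h)\zeta_t^h.\tag{9}$$

**Proposition 3.** *The rule defined by Proposition 2 and (7)–(8) is admissible.*

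*Proof.* We show by induction over the non-aborting steps that

$$\max\{\|u_t^h\|,\|y_t^h\|\}\le\Gamma\lambda^t+\delta/2\qquad\forall h\in S_t.\tag{10}$$

Assume (10) at all times before $t$. The past inputs are then bounded by $R$, so Proposition 2 applies at every time $i\le t$.

Fix $h\in S_t$, and let $X_i,Y_i$ be the maps of the branch selected for it at time $t$. This branch also fits at all earlier times. Therefore

$$\|Y_i\zeta_i^g-y_i^g\|\le(\varepsilon/R)\|\zeta_i^g\|\qquad\forall i\le t,\ g\in S_i.\tag{11}$$

*Size of the virtual trajectories.* Let

$$d_i:=\|\mu_i-\mu_{i+1}\|_1=2\mu(S_i\setminus S_{i+1})/\mu(S_i).$$

Then $\sum_{i<t}d_i\le8\varepsilon$, so that $R_i:=2\Gamma\prod_{j<i}(1+d_j)\le R$ for $i\le t$. Define the norms

$$N_i(\zeta):=\max\{\|\zeta\|,\|Y_0\zeta\|,\dots,\|Y_i\zeta\|\},\qquad N_{-1}(\zeta):=\|\zeta\|.$$

We claim that $N_{i-1}(\zeta_i^g)\le R_i$ for all $i\le t$ and $g\in S_i$. This holds for $i=0$. Suppose that it holds for some $i<t$. By (10) and (11), the new block $u_i^g+\xi_i$ and the output $Y_i\zeta_i^g$ have norm at most $2\Gamma$. Thus $N_i(\tilde\zeta_i^g)\le R_i$. From (8) we obtain $N_i(e_i)\le d_iR_i$, and then $N_i(\zeta_{i+1}^g)\le R_{i+1}$. This proves the claim. In particular, the right-hand side of (11) is at most $\varepsilon$.

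*The corrections act as small disturbances.* Apply Proposition 1 to the noise-free trajectory generated by $e_i$ on the fixed branch. Its initial state, inputs and outputs up to time $i$ are bounded by $d_iR$, so

$$\|X_{i+1}e_i\|\le(\Gamma+2\Gamma^2H)d_iR\le12\Gamma^3Hd_i.$$

With the matrices of $h$ and the scheduling sequence of this branch, the states $x_i^h:=X_i\zeta_i^h$ satisfy

$$x_{i+1}^h=A(p_i)x_i^h+B(p_i)u_i^h+\big(B(p_i)\xi_i+X_{i+1}e_i\big),\qquad \|y_i^h-Cx_i^h\|\le\varepsilon.$$

This is a closed-loop trajectory under $\pi^h$ with $\|x_0^h\|\le1$. The norms of its disturbances and noises sum to at most

$$\Gamma H\varepsilon+96\Gamma^3H\varepsilon+H\varepsilon\le98\Gamma^3H\varepsilon\le\delta/(2\Gamma).$$

Since $y_t^h=Cx_t^h$, (3) yields (10) at time $t$.

*The measured signals.* By (7), $u_t$ is within $\varepsilon$ of an average of the $u_t^g$. By (9), (11) and the fit of the branch, $y_t$ is within $\eta+\varepsilon$ of an average of the $y_t^g$. As $\eta+\varepsilon\le\delta/2$, (5) follows. ∎

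### 4.3 Scaling

We now return to global time. The controller applies zero up to and including the first time $t$ with $y_t\ne0$, and then sets $r_0:=\Lambda\|y_t\|$. From the next step on it runs consecutive windows.

Window $k$ starts at time $t_k$ and has scale $r_k$. Its rule reads the normalized outputs $y_t/r_k$, and the inputs it returns are multiplied by $r_k$. The scale is updated as

$$r_{k+1}:=\begin{cases}\Lambda\max\{r_k,\|y_t\|\}&\text{if the window aborts at time }t,\\ r_k/2&\text{otherwise.}\end{cases}$$

Windows are grouped into *epochs* of $K$ windows, and the bank is reinitialized at the start of each epoch. Given $\tau\in(0,1/(4\Gamma)]$, call window $k$ *quiet* if $\omega_t\le\tau r_k$ at all its times. An epoch is quiet if all its windows are. These two notions are used only in the analysis.

**Lemma 1.** *Suppose that all window rules are admissible. In a quiet window $k$,*

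$$\|x_{t_k}\|\le r_k/2,\qquad \max\{\|x_t\|,\|u_t\|\}\le\Lambda r_k,\qquad r_k/2\le r_{k+1}\le\Lambda^2r_k.\tag{12}$$

*If every quiet epoch has at most $K/(2L)$ aborts, then (4) holds with $G=(2\Lambda^4)^K/\tau$.*

*Proof.* We first show that $\Gamma^2m_{t_k}\le r_k/4$. This holds for $k=0$. If it holds for $k$, then (5) gives $m_t\le(4\Gamma H-1)r_k$ at all times of window $k$. After an abort at time $t$, we therefore have

$$\Gamma^2m_{t_{k+1}}\le4\Gamma^3H\max\{r_k,\|y_t\|\}=r_{k+1}/4.$$

After a window without an abort,

$$\Gamma^2m_{t_{k+1}}\le\Big(\frac{\lambda^H}4+2\Gamma^3H\lambda^{H-1}+2\Gamma^2H\delta\Big)r_k\le\frac{r_k}8=\frac{r_{k+1}}4.$$

Proposition 1 and (5) now give $\|x_{t_k}\|\le\Gamma\omega_{t_k}+r_k/4$ and, throughout window $k$,

$$\max\{\|x_t\|,\|y_t\|,\|u_t\|\}\le\Lambda\max\{r_k,\omega_t\}.\tag{13}$$

Consequently $r_{k+1}\le\Lambda^2\max\{r_k,\omega_{t_{k+1}-1}\}$, and (12) follows.

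Let $G_1:=(\sqrt2\Lambda^2)^K/\tau$. We claim that $r_k\le G_1\Omega_{t_k}$ at the start of each epoch. Before $t_0$ we have $u_t=0$ and $m_t=0$, so $\|x_t\|\le\Gamma\omega_t$. This gives (4) at those times, and $r_0\le\Lambda^2\Omega_{t_0}$.

An epoch lasts at most $KH$ steps, and

$$\omega_s\le\Omega_s\le2^{K/2}\Omega_t\qquad\text{if }0\le t-s\le KH.\tag{14}$$

A quiet epoch multiplies the scale by at most $2^{-K}(2\Lambda^2)^{K/(2L)}=2^{-K/2}$, so it preserves the claim by (14). In any other epoch some scale is below $\bar\omega/\tau$, where $\bar\omega$ is the maximum of $\omega_s$ over the epoch. The scale after that epoch is then at most $\Lambda^{2K}\bar\omega/\tau$, and (14) gives the claim again.

At any time $t$ inside an epoch, the claim, (13) and (14) bound the state and input by $\Lambda^{2K}2^{K/2}G_1\Omega_t=G\Omega_t$. ∎

### 4.4 State and parameter estimation

It remains to construct banks that abort rarely. Candidates carry positive weights, and $\mu$ is obtained by normalizing them. The following lemma limits how often a linear predictor can fit the past accurately and still make a large error.

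**Lemma 2.** *Let $a_j,\phi_j\in\mathbb R^d$, $j=1,\dots,2d$, satisfy $\|a_j\|_2\le\bar a$ and $\|\phi_j\|_2\le\bar\phi$. Suppose that $|a_j^\top\phi_j|\ge\kappa>0$ and $|a_j^\top\phi_i|\le\nu$ for $i<j$, where $0<\nu\le\bar a\bar\phi$. Then $\kappa^2\le4d\,\bar a\bar\phi\,\nu$.*

*Proof.* Let $M_j:=(\nu/\bar a)^2\mathbf I+\sum_{i\le j}\phi_i\phi_i^\top$. Since $a_j^\top M_{j-1}a_j\le2d\nu^2$, the Cauchy–Schwarz inequality gives

$$\frac{\det M_j}{\det M_{j-1}}=1+\phi_j^\top M_{j-1}^{-1}\phi_j\ge\frac{\kappa^2}{2d\nu^2}.$$

Bounding the determinant through the trace gives $\det M_{2d}/\det M_0\le(3\bar a^2\bar\phi^2/\nu^2)^d$. Hence $\kappa^2/(2d\nu^2)\le\sqrt3\,\bar a\bar\phi/\nu$. ∎

**Measured state.** Suppose that $C=\mathbf I$, and set

$$Q:=J^H,\qquad \eta_1:=\frac{\eta(Q)}{H\Gamma^H},\qquad \tau:=\frac{\eta_1^2}{300\Gamma^3D^2},\qquad K:=\Big\lceil\frac{8LD\ln(2J)}{\varepsilon}\Big\rceil.$$

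In this construction we use local time and normalized signals, and write $z_t:=(y_t,u_t)$.

A candidate stores a list of $j<2D$ samples $(\phi,y)\in\mathbb R^D\times\mathbb R^{n_x}$ and has weight $(2J)^{-j}$. Its parameter is any $\theta\in\Theta$ with $\|\theta\phi-y\|\le2\Gamma\tau$ for all its samples. Its branches start at $y_0$ and range over $\mathcal P^H$. An epoch begins with one candidate, whose list is empty. If the bank is empty or $\|y_0\|>1$, the window aborts immediately and the bank is unchanged.

After any other abort, each falsified candidate has an observed transition $t\to t+1$ in the window with

$$\min_{p\in\mathcal P}\|\theta(p\otimes z_t)-y_{t+1}\|>\eta_1.\tag{15}$$

Otherwise the minimizers would define a branch with errors at most $H\Gamma^H\eta_1=\eta$. We replace the candidate by $J$ children, obtained by appending $(p\otimes z_t,y_{t+1})$ to its list for each $p\in\mathcal P$. A child is discarded if it has $2D$ samples or if no parameter in $\Theta$ satisfies its list. No other updates are made.

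**Lemma 3.** *With this bank, a quiet epoch has at most $4D\ln(2J)/\varepsilon\le K/(2L)$ aborts.*

*Proof.* By (12), each window has $\|y_0\|\le1$. Call a list *correct* if each sample uses the true scheduling value. Since

$$y_{t+1}-\theta^*(p_t\otimes z_t)=w_t+v_{t+1}-A(p_t)v_t,$$

the true parameter satisfies every correct list within $2\Gamma\tau$. A correct candidate that is replaced thus leaves a correct child, unless that child has $2D$ samples.

Suppose that this happens. Let $\phi_1,\dots,\phi_{2D}$ be the regressors in the list, and let $\theta_j$ be the parameter of the candidate to which sample $j$ was appended. By (15), some row $a_j^\top$ of $\theta_j-\theta^*$ has $|a_j^\top\phi_j|\ge\eta_1/2$. Moreover, $|a_j^\top\phi_i|\le4\Gamma\tau$ for $i<j$. We can take $\bar a=2\Gamma n_p$ and, by (5), $\bar\phi=2\Gamma(n_x+n_u)$. Lemma 2 gives $\eta_1^2/4\le64\Gamma^3D^2\tau$, contradicting the choice of $\tau$.

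Hence the bank always contains a correct candidate, and its total weight is at least $(2J)^{-2D}$. Children carry at most half of their parent's weight, so each abort multiplies the total weight by at most $1-\varepsilon/2$. The initial weight is one, and the bound follows. ∎

**Unmeasured state.** For general $C$, set

$$W:=\lceil16n_xL/\varepsilon\rceil,\qquad Q:=J^{WH},\qquad E:=\Gamma^{WH}\Lambda^{2W},$$

$$\eta_1:=2^{-W}\eta(Q),\qquad \tau:=\frac{\eta_1^2}{200n_x^2E^2}.$$

Let $\mathcal H$ be a maximal $\tau$-separated subset of $\Theta$ in the norm $\max_i\|[A_i\ B_i]\|$. It contains some $\theta^\circ$ within $\tau$ of $\theta^*$, and comparing volumes gives

$$\ln|\mathcal H|\le n_xD\ln(3\Gamma/\tau).\tag{16}$$

Let $K$ be the least positive multiple of $W$ with $K\ge8L\ln|\mathcal H|/\varepsilon$. The candidates are the elements of $\mathcal H$, each with initial weight one. After an abort, the weights of the candidates falsified in that window are halved.

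To define the branches, we use global time and unnormalized signals, and divide the epoch into *blocks* of $W$ windows. Suppose that the current block started at time $s$ with scale $r$. At time $t_k$, for each candidate and each sequence in $\mathcal P^{t_k-s}$, look for a state $\hat x$ with $\|\hat x\|\le r$ whose noise-free simulation from time $s$, under the recorded inputs, has two properties:

- it reproduces $y_s,\dots,y_{t_k-1}$ within $2E\tau r$;
- its state at time $t_k$ has norm at most $r_k$.

If such states exist, keep one. Its simulated state at time $t_k$, divided by $r_k$, is paired with every sequence in $\mathcal P^H$. This gives at most $Q$ branches per candidate.

**Lemma 4.** *With this bank, a quiet epoch has at most $K/(2L)$ aborts.*

*Proof.* Consider one block. By (12), its scales lie between $2^{-W}r$ and $\Lambda^{2W-2}r$. Within the block, the plant thus follows the model $\theta^\circ$ with disturbances bounded by $\Lambda^{2W}\tau r$.

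Simulate $\theta^\circ$ without noise from the true state $x_s$, using the true scheduling sequence. The state error is at most $E\tau r$ and the output error at most $2E\tau r$. Since $\|x_s\|\le r/2$, $\|x_{t_k}\|\le r_k/2$ and $E\tau\le2^{-W-1}$, the state $x_s$ passes the test above in every window. So a state is always kept for $\theta^\circ$ and the true past scheduling sequence.

Suppose that $\theta^\circ$ is falsified in $2n_x$ windows of the block. Let $\hat x_j$ be this kept state in the $j$-th of them, and set $a_j:=(\hat x_j-x_s)/r$. The branch that continues $\hat x_j$ with the true scheduling values has an output error greater than $\eta_1r$ at some time $t$ of that window. Hence some row $\phi_j^\top$ of $CA^\circ(p_{t-1})\cdots A^\circ(p_s)$ satisfies

$$|\phi_j^\top a_j|\ge\eta_1-2E\tau\ge\eta_1/2.$$

Both $\hat x_j$ and $x_s$ reproduce the outputs of the earlier windows, so $|\phi_i^\top a_j|\le4E\tau$ for $i<j$. Lemma 2 with $\bar a=2n_x$ and $\bar\phi=E$ gives $\eta_1^2/4\le32n_x^2E^2\tau$, a contradiction.

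The weight of $\theta^\circ$ is therefore halved fewer than $2n_x$ times per block. If the epoch has $f$ aborts, then $2^{-2n_xK/W}\le|\mathcal H|(1-\varepsilon/2)^f$. It follows that

$$f\le\frac2\varepsilon\Big(\ln|\mathcal H|+\frac{2n_xK}{W}\Big)\le\frac K{4L}+\frac K{4L}.\qquad∎$$

### 4.5 Stability

**Theorem 1.** *In the setting of Section 2, suppose that $|\mathcal P|=J<\infty$. There is a deterministic causal controller that achieves (4) for every $\theta^*\in\Theta$, every scheduling sequence in $\mathcal P$ and all $x_0,w,v$, with*

$$\ln G\le c\,n_p(n_x+n_u)\ln(2J)\qquad\text{if }C=\mathbf I,$$

$$\ln G\le c\,n_pn_x^2(n_x+n_u)\ln(2Jn_u)\qquad\text{in general.}$$

*Proof.* The window rules are admissible by Proposition 3. Lemma 1, combined with Lemma 3 or Lemma 4, gives (4) with $\ln G\le cK+\ln(1/\tau)$.

For the first bank, $K\le cD\ln(2J)$, and (6) gives $\ln(1/\tau)\le c\ln(2Jn_pn_xn_u)\le cD\ln(2J)$.

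For the second bank, $W\le cn_x$, and (6) gives $\ln(1/\tau)\le cn_x\ln(2Jn_u)$. By (16), $K\le cn_x^2D\ln(2Jn_u)$. ∎

For an integer $b\ge1$, let $\mathcal P_b$ be the set of points of $\Delta_{n_p}$ whose entries are multiples of $2^{-b}$.

**Corollary 1.** *Let $C=\mathbf I$. Under hard switching among the vertices, $\ln G\le c\,n_p(n_x+n_u)\ln(2n_p)$. If $\mathcal P=\mathcal P_b$, then $\ln G\le c\,b\,n_p^2(n_x+n_u)$.*

*Proof.* Apply Theorem 1 with $J=n_p$ and $J\le(2^b+1)^{n_p}$, respectively. ∎

The second case covers plants scheduled by a quantized softmax network of any size. The network is never estimated, and the vertices need not be identifiable.

## 5 Worst-case examples

The following examples limit what any deterministic controller can achieve. Say that a controller has *peak gain* $\bar G$ if, for $v=0$,

$$\sup_t\max\{\|x_t\|,\|u_t\|\}\le\bar G\,\big(\|x_0\|+\sup_t\|w_t\|\big)$$

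for all $\theta^*\in\Theta$, all $x_0,w$ and all sequences in $\mathcal P$. The estimate (4) implies this with $\bar G=G/(1-\rho)$.

**Theorem 2.** *Let $C=\mathbf I$ and $\Gamma\ge6$. The peak gain of every deterministic causal controller satisfies the following bounds.*

1. *Under hard switching with $n_p<e^{n_u/15}$, we have $\bar G\ge2^{n_p\lfloor n_u/6\rfloor}$.*
2. *If $n_p=2n_u$ and $\mathcal P=\Delta_{n_p}$, then $\bar G\ge2^{2^{n_u}-1}$. This holds even if $w=0$ and $p_t$ is restricted to be the softmax of an unknown smooth function of $(x_t,u_t)$.*
3. *If $n_p=2n_u$ and $\mathcal P=\mathcal P_b$, then $\bar G\ge\min\{2^{2^{n_u}-2},\,2^b/12\}$.*

*Proof.* It suffices to take $n_x=1$, since further states can be given zero dynamics. For $\sigma\in\{\pm1\}^{n_u}$, consider vertices of the form

$$x^+=\beta_i^\top(u-\sigma x),\qquad\|\beta_i\|_1\le3.\tag{17}$$

Their norms are at most $6$. The feedback $u=\sigma y$ gives $|x_{t+1}|\le3|v_t|+|w_t|$, and hence (3). All these plants therefore belong to $\Theta$.

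Let $u_0,u_1,\dots$ be the inputs that the given controller produces when it reads $y_t=2^t$. In each case we construct a plant that generates these outputs from $x_0=1$.

*Part 1.* Divide the first $T:=n_p\lfloor n_u/6\rfloor$ times into $n_p$ groups of equal size. Let $\Pi_i$ be the orthogonal projector onto the span of the inputs in group $i$. For uniformly random $\sigma$ and an independent standard Gaussian vector $g$,

$$\mathbb E\,e^{\|\Pi_i\sigma\|_2^2/4}=\mathbb E\,e^{g^\top\Pi_i\sigma/\sqrt2}\le\mathbb E\,e^{\|\Pi_ig\|_2^2/4}\le2^{n_u/12}.$$

Thus $\|\Pi_i\sigma\|_2^2>n_u/2$ has probability at most $2^{n_u/12}e^{-n_u/8}\le e^{-n_u/15}$. By a union bound, some $\sigma$ satisfies $\|(\mathbf I-\Pi_i)\sigma\|_2^2\ge n_u/2$ for all $i$. Set

$$\beta_i:=-\frac{2(\mathbf I-\Pi_i)\sigma}{\|(\mathbf I-\Pi_i)\sigma\|_2^2}.$$

Then $\|\beta_i\|_1\le2\sqrt2$, $\beta_i^\top\sigma=-2$, and $\beta_i^\top u_t=0$ for $t$ in group $i$. Activating vertex $i$ on group $i$ gives $x_t=2^t$ up to time $T$.

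*Part 2.* Let $T:=2^{n_u}-1$. Each input lies in at most one open orthant. Hence there is a $\sigma$ such that, for every $t<T$, some coordinate satisfies $\sigma_ju_{t,j}\le0$.

Write $z:=u-\sigma x$ and take the $2n_u$ vertices $x^+=\pm3z_j$. At each point $(2^t,u_t)$ with $t<T$ we have $\|z\|\ge x$. The softmax with logits $\pm sz_j$ produces

$$x^+=3\,\frac{\sum_jz_j\sinh(sz_j)}{\sum_j\cosh(sz_j)}.$$

For $z\ne0$, this expression has positive derivative in $s$ and range $(-3\|z\|,3\|z\|)$. On the open set $\{x>0,\ 3\|z\|>2x\}$, the equation $x^+=2x$ therefore defines a smooth function $s(x,u)$.

Multiply $s$ by a smooth cutoff supported in that open set and equal to one on the closed subset $\{x\ge1,\ \|z\|\ge x\}$. The resulting logits are smooth everywhere, and $x_t=2^t$ up to time $T$.

*Part 3.* Use the same $\sigma$, vertices and $T$. Let $Z:=\max_{t\le T}\max\{2^t,\|u_t\|\}$. At each $t<T$, choose $j$ with $|z_j|\ge x$. A convex combination of the two vertices $\pm3z_j$ equals $2x$. Rounding its weights to $\mathcal P_b$ causes an error of at most $3\cdot2^{-b}|z_j|\le6\cdot2^{-b}Z$, which we cancel with $w_t$. Hence

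$$\bar G\ge\frac{Z}{1+6\cdot2^{-b}Z}\ge\frac12\min\{2^T,2^b/6\}.\qquad∎$$

For $n_x\le n_u$ and $2\le n_p<e^{n_u/15}$, Part 1 matches the exponent in Corollary 1 up to a factor $c\ln(2n_p)$. Part 3 shows that the exponent must grow linearly with the number of bits until $b$ is of order $2^{n_u}$. Rounding the model therefore cannot replace finite-valued scheduling in the plant.

The plants in Part 2 have $2n_u$ vertices. Under hard switching among those same vertices, Corollary 1 gives a gain of only $\exp(O(n_u^2\ln 2n_u))$. A plain voting argument shows that the exponential dependence on $n_u$ in Part 2 is of the right type.

**Proposition 4.** *For arbitrary $\mathcal P\subseteq\Delta_{n_p}$ and general $C$, some deterministic controller achieves (4) on $\Theta$ with $\ln G\le c^{Hn_u}n_xD$.*

*Proof.* Take $\tau:=\varepsilon/\Lambda$, and start each epoch with the corresponding set $\mathcal H$ from (16). At the start of a window, all candidates in the bank are voters. We use local time and normalized signals.

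If the bank is empty or $\|y_t\|>\Gamma\lambda^t+\delta$, abort and delete the current voters from the bank. Otherwise each voter proposes $\pi_t^h(y_0,\dots,y_t)$, projected onto the cube of radius $\Gamma\lambda^t+\delta$. Divide this cube into at most $(5\Gamma/\varepsilon)^{n_u}$ cells of diameter at most $\varepsilon$. Apply a point of the most popular cell, and retain only its supporters as voters. This rule is admissible, and each abort deletes at least a fraction $(5\Gamma/\varepsilon)^{-Hn_u}$ of the bank.

Consider a quiet window in which $\theta^\circ$ is still a voter at time $t$, and suppose that projection has not altered its earlier proposals. By (12), the plant follows the closed loop of $\theta^\circ$ with disturbances at most $(\Gamma+2)\varepsilon$ and noises at most $\varepsilon$. By (3), both $y_t$ and the next proposal are bounded by

$$\Gamma\lambda^t+\Gamma H(\Gamma+3)\varepsilon+\varepsilon\le\Gamma\lambda^t+\delta.$$

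By induction, its proposals are never altered and it is never deleted. A quiet epoch thus has at most $F:=(5\Gamma/\varepsilon)^{Hn_u}\ln|\mathcal H|$ aborts. Lemma 1 with $K:=1+\lceil2LF\rceil$ completes the proof. ∎

## 6 Conclusions

An unknown, robustly stabilizable qLPV plant with hidden scheduling in a known finite set can be regulated from input-output data. For fixed $\Gamma$ and $\lambda$, the logarithm of the gain is polynomial in the dimensions and in the number of scheduling bits (Theorem 1). The guarantee holds for the true plant and does not require any estimate to converge. For the exact softmax of an unrestricted smooth function, no deterministic controller has such a bound (Theorem 2).

The controller maintains banks that can be exponentially large, and it must select models from $\Theta$. We have not addressed efficient implementation, reference tracking under hard input constraints, or the optimal exponent under output feedback.
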